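\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\ol}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\veps}{\varepsilon}
\newcommand{\defn}{\coloneqq}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
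\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{What DDPM samples at the $\log K$ threshold:\\ exact reweighting and mode collapse for Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Denoising Diffusion Probabilistic Model (DDPM) samples a mixture of $K$ isotropic Gaussians accurately, in any dimension, once its relative step size $\kappa$ is much smaller than $1/\log K$. This paper asks what it samples when $\kappa\log K$ is not small. We find the limiting output law for well-separated mixtures whose centers point in generic directions. Up to a vanishing error in total variation, DDPM with exact scores returns a mixture of the correct Gaussians with incorrect weights. These are obtained by multiplying the stick-breaking fractions of the true weights, taken in a specific order, by a universal retention factor $\nu\in(0,1)$. For equal weights and continuously spread norms, the fraction $u$ of components with the smallest norms receives mass $u^{\nu}$. Here $\nu\approx1-\frac13\kappa\log K$ for small steps and $\nu\approx1/(\kappa\log K)$ for large ones. Below the threshold, this bias can turn into complete mode collapse. For each $T$, we give an explicit mixture with Zipf weights on which every $T$-step schedule returns, with probability $0.99$, a single component of true weight $K^{-c/T}$.
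\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Diffusion models are valued for covering all the modes of a distribution in roughly the right proportions. When a trained model gets these proportions wrong, it is natural to blame the learned score. But the sampler also replaces a continuous process by finitely many steps. In this paper we isolate the effect of that replacement, for the DDPM sampler \citep{ho} and for the Gaussian mixture model (GMM)
\begin{align}\label{eq:gmm}
X_0\sim\sum_{k=1}^K\pi_k\,\cN(\mu_k,I_d).
\end{align}
Large values of $K$ arise naturally. A smoothed training set has one component per example, and an embedded vocabulary has one component per token.

\subsection{Diffusion models and discretization error}

Convergence theory treats the scores as given and bounds the distance between the target and the output after $T$ steps \citep{chen23,benton,liyan}. For general targets, the number of steps in these bounds is nearly linear in $d$ at best. \citet{lcw} discovered that the dimension disappears for the model \eqref{eq:gmm}. With exact scores and relative step size $\kappa\asymp(\log T)/T$, they bound the total variation (TV) error of the output $Y_1$ by
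\begin{align}\label{eq:lcw}
\TV(X_0,Y_1)\lesssim\frac{\log^2(KT)\log^2T}{T}.
\end{align}
\citet{ab} later bounded the Kullback--Leibler (KL) error by $\wt O(H/T)$, where $H\le\log K$ is the entropy of the weights. The discretization error is thus governed by the product $\kappa\log K$.

\subsection{Sampling GMMs with few steps}

This product need not be small. With a million components and a signal-to-noise ratio that grows by $20\%$ per step, it is about $2.8$. The bounds above are then uninformative. Even when they apply, they do not say where the misplaced mass goes: it could lie between the components, distort their shapes, or move from one component to another. We therefore ask:

\begin{center}
\emph{Which distribution does DDPM sample when $\kappa\log K$ is not small?}
\end{center}

\paragraph{A preview of the main results.} All results concern exact scores.
\begin{itemize}
\item \emph{The limiting output law (Theorem~\ref{thm:limit}).} Let $K\to\infty$ with $\kappa\log K\asymp1$, and let the centers be well separated, with orthogonal or random directions. Order the components by $\log(1/\pi_k)/\|\mu_k\|_2^2$, and suppose these ratios are continuously spread. One way to sample the target is to go down this list and stop at $k$ with probability $\pi_k/(\pi_k+\dots+\pi_K)$. We prove that DDPM behaves as if each stopping probability were multiplied by
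\[
\nu\big(2\kappa\log(1/\pi_k)\big)<1,
\]
where $\nu$ is a universal function. Asymptotically it makes no other error.
\item \emph{The exact size of the error (Corollary~\ref{cor:equal}).} Equal weights become a power law in the rank of the norm. If $\kappa\log K\to\theta$, the TV error has an explicit limit, which behaves like $\theta/(3e)$ for small $\theta$ and tends to one for large $\theta$.
\item \emph{Mode collapse (Theorem~\ref{thm:collapse}).} For one-hot centers with Zipf weights and one extra center at the origin, every $T$-step schedule almost always returns the extra component, although its weight is only $K^{-c/T}$. This result is non-asymptotic.
\end{itemize}
In short:
\begin{center}
\emph{Discretization alone can produce samples of perfect quality in entirely wrong proportions.}
\end{center}

\subsection{Other related works}

\paragraph{Sharp errors and lower bounds.}
For Gaussian targets the iterates are Gaussian, and the discretization error can be computed \citep{hurault,perbost}. \citet{jiao} use such a target to obtain a KL lower bound of order $d/T^2$ for DDPM with a standard schedule. \citet{xun} prove that every sampler needs $\wt\Omega(\sqrt d)$ queries on mixtures with $e^{\Theta(d)}$ components, when the score estimates are accurate but adversarial. \citet{gatmiry} and \citet{chen26} design other samplers, which reach high accuracy in few steps.

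\paragraph{Mixture weights and the choice of a component.}
\citet{dennehy} study how score estimation error affects the recovery of mixture weights, and \citet{shabalin} examine failures of trained DDPMs on discrete data. For the continuous reverse process, \citet{lichen} locate the windows of time in which components are chosen. \citet{biroli} identify the moment at which a trajectory attaches to a training point with condensation in the random energy model of \citet{derrida}. That picture is our starting point, and our subject is what discretization does to it.

\paragraph{Probabilistic tools.}
We use the stochastic localization form of the reverse process \citep{eldan,montanari}. Our function $\nu$ is analogous to, though different from, the correction factor of \citet{siegmund} for boundary crossings monitored in discrete time. The Zipf example rests on the invariance of exponential profiles under independent increments, as in the competing particle systems of \citet{ra}.

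\subsection{Notation}
We write $[K]=\{1,\dots,K\}$, $N=\log K$ and $\rho_k=\|\mu_k\|_2$. The logistic function is $\sigma(v)=1/(1+e^{-v})$, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that do not depend on $K$, $T$ or $d$. For numbers, $f\sim g$ means $f/g\to1$. Limits are taken as $K\to\infty$ unless stated otherwise.

\section{Preliminaries for diffusion models}

A \emph{schedule} is a sequence $1>\ol\alpha_1>\dots>\ol\alpha_T>0$, and $\alpha_t\defn\ol\alpha_t/\ol\alpha_{t-1}$ for $t\ge2$. At step $t$, the forward process has the law of $\sqrt{\ol\alpha_t}X_0+\sqrt{1-\ol\alpha_t}\,W$ with an independent $W\sim\cN(0,I_d)$.

\paragraph{The score.} For the target \eqref{eq:gmm}, the score of this law is
\begin{align}\label{eq:score}
s_t^\star(x)=-x+\sqrt{\ol\alpha_t}\sum_{k=1}^K\pi_k^{(t)}(x)\mu_k,
\qquad
\pi_k^{(t)}(x)\propto\pi_k\exp\Big(-\tfrac12\big\|x-\sqrt{\ol\alpha_t}\mu_k\big\|_2^2\Big),
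\end{align}
where the posterior weights $\pi_k^{(t)}(x)$ sum to one.

\paragraph{The DDPM sampler.} Let $Y_T,Z_T,\dots,Z_2$ be independent $\cN(0,I_d)$ vectors. DDPM computes
\begin{align}\label{eq:ddpm}
Y_{t-1}=\frac1{\sqrt{\alpha_t}}\big(Y_t+(1-\alpha_t)s_t^\star(Y_t)\big)+\sqrt{1-\alpha_t}\,Z_t,\qquad t=T,\dots,2,
\end{align}
and returns $Y_1$. This is the sampler of \citet{lcw}, with exact and untruncated scores. Their schedule is
\begin{align}\label{eq:schedule}
\ol\alpha_T=T^{-c_0},\qquad\ol\alpha_{t-1}=\ol\alpha_t+\kappa\,\ol\alpha_t(1-\ol\alpha_t),\qquad\kappa\defn\frac{c_1\log T}{T},
\end{align}
for constants $c_0,c_1>0$.

\section{Main results}

\paragraph{The retention factor.}
For $\Delta>0$ and independent standard Gaussians $\zeta_i$, consider the scalar chain
\begin{align}\label{eq:chain}
V_{i+1}=V_i+\Delta\big(\sigma(V_i)-\tfrac12\big)+\sqrt\Delta\,\zeta_i,
\qquad
q_\Delta(v)\defn\bP\{V_i\to+\infty\mid V_0=v\}.
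\end{align}
This is how the posterior log-odds of a two-component mixture evolve under DDPM when $(\ol\alpha_{t-1}-\ol\alpha_t)\|\mu_1-\mu_2\|_2^2=\Delta$ at every step. The continuous process would choose the first component with probability $\sigma(v)$. Hence the fraction of its weight that a very rare component retains is
\begin{align}\label{eq:nu}
\nu(\Delta)\defn\lim_{v\to-\infty}e^{-v}q_\Delta(v).
\end{align}

\begin{proposition}\label{prop:nu}
The limit \eqref{eq:nu} exists, and $0<\nu(\Delta)<1$ for all $\Delta>0$. Moreover,
\[
\nu(\Delta)=1-\frac\Delta6+O(\Delta^2)\quad\text{as }\Delta\to0,
\qquad
\nu(\Delta)\sim\frac2\Delta\quad\text{as }\Delta\to\infty.
\]
\end{proposition}
The proof is in Appendix~\ref{app:nu}.

\paragraph{The output law at the threshold.}
Consider a sequence of mixtures and step counts indexed by $K\to\infty$. The first assumption places the step size at the threshold and keeps the components on a common scale.

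\begin{assumption}\label{as:scale}
There are constants $C_0,c_R\ge1$ and a radius $R\le T^{c_R}$ with $R/\log K\to\infty$ such that, for all $k$,
\[
\frac1{C_0}\le\kappa\log K\le C_0,\qquad
\frac1{C_0}\le\frac{\log(1/\pi_k)}{\log K}\le C_0,\qquad
\frac R{C_0}\le\rho_k\le R.
\]
The constants in \eqref{eq:schedule} satisfy $c_0>2c_R$ and $c_1>c_0+c_R$.
\end{assumption}

Define the \emph{selection time} of component $k$ by
\[
\gamma_k\defn\frac{2\log(1/\pi_k)}{\rho_k^2},
\]
and label the components so that $\gamma_1\le\dots\le\gamma_K$. The second assumption says that no positive fraction of the mass shares a selection time.

\begin{assumption}\label{as:ties}
With $\eta\defn(\log K)^{-1/4}$, we have $\sup_{r>0}\sum_{k:\,r\le\gamma_k\le(1+\eta)r}\pi_k\to0$.
\end{assumption}

This holds for equal weights whenever the empirical law of $\rho_k/R$ has an atomless limit. It also holds for equal norms with the Zipf--Mandelbrot weights $\pi_k\propto1/(k+\sqrt K)$. Some such condition is needed, since symmetry forces uniform output weights when the centers are orthogonal and all norms and weights are equal.

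\begin{assumption}\label{as:dir}
Either (a) the centers are orthogonal, or (b) the norms are deterministic, the directions $\mu_k/\rho_k$ are independent and uniform on the sphere, and $d\ge(\log K)^{4c_R+5}$.
\end{assumption}

In case (b), laws are conditional on the centers, and convergence is in probability over the centers. This case allows $K$ to be much larger than any power of $d$.

Let $S_k\defn\pi_k+\dots+\pi_K$, with $S_{K+1}=0$. Define
\begin{align}\label{eq:pitilde}
\nu_k\defn\nu\big(2\kappa\log(1/\pi_k)\big),\qquad
\wt S_k\defn\prod_{j<k}\Big(\frac{S_{j+1}}{S_j}\Big)^{\nu_j},\qquad
\wt\pi_k\defn\wt S_k-\wt S_{k+1}.
\end{align}
Then $\wt\pi$ is a probability vector, and $\wt\pi_k/\wt S_k\sim\nu_k\pi_k/S_k$ whenever $\pi_k/S_k\to0$.

\begin{theorem}\label{thm:limit}
Under Assumptions~\ref{as:scale}--\ref{as:dir}, the sampler \eqref{eq:ddpm} with the schedule \eqref{eq:schedule} satisfies
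\[
\TV\Big(Y_1,\ \sum_{k=1}^K\wt\pi_k\,\cN(\mu_k,I_d)\Big)\longrightarrow0.
\]
\end{theorem}

When the weights are equal, the product in \eqref{eq:pitilde} telescopes.

\begin{corollary}\label{cor:equal}
Suppose also that $\pi_k=1/K$ for all $k$ and $\kappa\log K\to\theta$. Put $\nu=\nu(2\theta)$. For each $u\in[0,1]$, the $\lfloor uK\rfloor$ components of smallest norm have total output weight $u^\nu+o(1)$, and
\begin{align}\label{eq:tvlimit}
\TV(X_0,Y_1)\longrightarrow(1-\nu)\,\nu^{\nu/(1-\nu)}.
\end{align}
This limit equals $\theta/(3e)+O(\theta^2)$ as $\theta\to0$, and it tends to one as $\theta\to\infty$.
\end{corollary}
\begin{proof}
Here $\wt S_k=S_k^{\nu_1}$, and $\nu_1\to\nu$ by the continuity in Lemma~\ref{lem:one}. The distances between centers are of order $R\gg\sqrt{\log K}$, so the nearest center identifies the component with probability $1-o(1)$. Hence the TV distance between the two mixtures is $\TV(\pi,\wt\pi)+o(1)$. By concavity this tends to $\max_{u\in[0,1]}(u^\nu-u)$, which is the right side of \eqref{eq:tvlimit}. The last claims follow from Proposition~\ref{prop:nu}.
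\end{proof}

In particular, half of all samples come from a fraction $2^{-1/\nu}$ of the components. For large $\theta$ this fraction is $2^{-(1+o(1))\theta}$, or roughly $K^{-\kappa\log2}$.

\paragraph{Mode collapse below the threshold.}
The last observation suggests that a set of weight $K^{-c/T}$ can capture the sampler. The next theorem shows that a single component can do so, for every schedule. For $a\in(0,1]$, $R>0$, $K\geq 2$ and $d\ge K-1$, let
\begin{align}\label{eq:zipf}
\mu_k=R\,\mathbf e_k,\quad\pi_k=k^{-a}-(k+1)^{-a}\quad(k<K),
\qquad\mu_K=0,\quad\pi_K=K^{-a}.
\end{align}
This is a one-hot vocabulary with Zipf exponent $1+a$. All tokens of rank at least $K$ are merged into one ``unknown'' token, which is embedded at the origin.

\begin{theorem}\label{thm:collapse}
There is an absolute constant $C$ such that, for the mixture \eqref{eq:zipf}, every $T\ge1$ and every schedule,
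\[
\bP\{\text{the center nearest to }Y_1\text{ is }\mu_K\}\ge1-CaT-Ke^{-R^2/11}.
\]
For $X_0$, the corresponding probability is at most $K^{-a}+e^{-R^2/8}$.
\end{theorem}

Take $R^2\ge22\log K$, $K$ large, and $a=c/T$ for a small absolute constant $c$. Then a component of weight $K^{-c/T}$ is returned with probability at least $0.99$. If $T=o(\log K)$, the choice $a=(T\log K)^{-1/2}$ gives $\TV(X_0,Y_1)\to1$, uniformly over schedules.

\begin{remark}\label{rem:sharp}
The threshold $T\asymp\log K$ is sharp. A standard argument, recalled in Section~\ref{sec:prelim}, shows that equally spaced $\ol\alpha_t$ give $\TV(X_0,Y_1)\le2R/\sqrt T$ whenever all $\rho_k\le R$. For $R^2=22\log K$, this tends to zero as soon as $T/\log K\to\infty$.
\end{remark}

\paragraph{Intuition.}
Early in the reverse process, the posterior is spread over many components. A component is selected when the noise lifts its posterior weight to a constant, after which the drift reinforces it. For component $k$, this is likely to happen only near $\ol\alpha_t=\gamma_k$. The lift lasts for a time of order $1/\rho_k^2$, and one step takes $2\kappa\log(1/\pi_k)$ such units. DDPM computes the drift once per step, so it misses some of these opportunities. A missed component gets no second chance, and its probability passes to components with later selection times. These are the ones with smaller norms or smaller weights. Thus the mechanism that hurts the rarer of two components ends up favoring the rarest components of a large vocabulary.

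\paragraph{Comparisons to prior literature.}
\citet{lcw} and \citet{ab} bound the error from above. Theorem~\ref{thm:limit} uses the sampler and schedule of \eqref{eq:lcw} and identifies the output law itself, in a regime where those bounds do not vanish. We know of no earlier limit law of this kind for a target with many modes. The lower bounds of \citet{jiao} and \citet{xun} are at the square-root scale, which is $\sqrt{\log K}$ in the latter case, and that bound relies on adversarial score errors. Theorem~\ref{thm:collapse} is specific to DDPM, but it reaches the sharp scale $\log K$ with exact scores and every schedule, and it identifies the form of the failure.

\section{Analysis}

Steps 1--5 below prove Theorem~\ref{thm:limit}, and Section~\ref{sec:collapse} proves Theorem~\ref{thm:collapse}. The lemmas are proved in the appendix. Since the weights $\wt\pi_k$ sum to one, we will only need lower bounds on the probability of each component.

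\subsection{Preliminaries}\label{sec:prelim}

\paragraph{A change of variables.}
Set $r_0=0$ and $U_0=0$. For $1\le i\le T$, set $r_i=\ol\alpha_{T+1-i}$ and $U_i=\sqrt{r_i}\,Y_{T+1-i}$. Write $h_i=r_{i+1}-r_i$. Then \eqref{eq:score} and \eqref{eq:ddpm} become
\begin{align}\label{eq:euler}
U_{i+1}=U_i+h_i\ind\{i\ge1\}\,m_i+\sqrt{h_i}\,\xi_i,\qquad m_i\defn\sum_kw_k(i)\mu_k,\qquad0\le i<T,
\end{align}
where the $\xi_i$ are independent $\cN(0,I_d)$ vectors and
\[
w_k(i)\defn\frac{e^{\ell_k(i)}}{\sum_je^{\ell_j(i)}},\qquad
\ell_k(i)\defn\log\pi_k+\langle\mu_k,U_i\rangle-\tfrac12r_i\rho_k^2.
\]

This gives Remark~\ref{rem:sharp}. Let $\mu$ be a center drawn from $\pi$ and let $B$ be a Brownian motion. In its own filtration, $r\mu+B_r$ is a diffusion whose drift is the posterior mean of $\mu$, a martingale of norm at most $R$. The recursion \eqref{eq:euler} is its Euler scheme, with zero drift on the first interval. By Girsanov's theorem and orthogonality of martingale increments, the KL divergence between the two path laws is at most $\frac12R^2\max_ih_i$. For $r_i=i/(T+1)$, Pinsker's inequality then gives $\TV(X_0,Y_1)\le R/(2\sqrt T)+(1-\sqrt{r_T})R\le2R/\sqrt T$.

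\paragraph{Properties of the schedule.}
From here until Section~\ref{sec:collapse}, Assumptions~\ref{as:scale} and~\ref{as:ties} are in force. They imply $T\asymp N\log N$ and $\gamma_k\asymp N/R^2\to0$. Under \eqref{eq:schedule}, each step multiplies $r_i/(1-r_i)$ by at least $1+\kappa$. Hence $1-r_T\le T^{c_0-c_1+o(1)}$, and
\begin{align}\label{eq:ends}
r_1R^2\to0,\qquad(1-r_T)R\to0.
\end{align}
Let $i_*$ be the first index with $r_i\ge3\gamma_K$, and let $\Delta_k(i)\defn h_i\rho_k^2$. Uniformly in $k$,
\begin{align}\label{eq:steps}
\Delta_k(i)=O(1)\ \text{ if }i\le i_*,\qquad
\Delta_k(i)\sim2\kappa\log(1/\pi_k)\ \text{ if }|r_i/\gamma_k-1|\le2\eta.
\end{align}
The \emph{window} of component $k$ is $[i_k^-,i_k^+]$. Here $i_k^-$ is the last index with $r_i\le(1-\eta)\gamma_k$, and $i_k^+$ is the first with $r_i\ge(1+\eta)\gamma_k$. Since $\kappa\ll\eta$, the second estimate in \eqref{eq:steps} holds throughout the window.

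\paragraph{Approximate runs.}
To treat both cases of Assumption~\ref{as:dir} together, we allow small errors in the dynamics. Given a real array $\zeta=(\zeta_k(i))$ and an array $w=(w_k(i))$ with entries in $(0,1)$, define
\[
\lambda^0_k(i)\defn\log\pi_k+\sum_{l<i}\Big(\sqrt{\Delta_k(l)}\,\zeta_k(l)-\tfrac12\Delta_k(l)\Big),
\qquad
\lambda_k(i)\defn\lambda_k^0(i)+\sum_{l<i}\Delta_k(l)w_k(l).
\]
Call $w$ an \emph{$\veps$-run} for $\zeta$ if
\begin{align}\label{eq:run}
\Big|\sigma^{-1}\big(w_k(i)\big)-\lambda_k(i)+\log\sum_{j\ne k}e^{\lambda_j(i)}\Big|\le\veps\qquad\text{for all }k\in[K],\ 0\le i\le T.
\end{align}
For the sampler's own weights and the array $\wh\zeta_k(i)\defn\langle\mu_k,\xi_i\rangle/\rho_k$, equation \eqref{eq:euler} gives
\begin{align}\label{eq:isrun}
|\ell_k(i)-\lambda_k(i)|\le r_1R^2+\max_{j\ne l}|\langle\mu_j,\mu_l\rangle|.
\end{align}
These weights therefore form a run for $\wh\zeta$, with $\veps$ equal to twice the right side.

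Let $\cE_k^\veps$ be the set of arrays $\zeta$ for which \emph{every} $\veps$-run satisfies
\begin{align}\label{eq:selected}
1-w_k(i)\le e^{-r_i\rho_k^2/8}\qquad\text{for all }i_*\le i\le T.
\end{align}
These sets shrink as $\veps$ grows. For large $K$ they are disjoint in $k$, because each $\zeta$ has a $0$-run and its weights sum to one. The core of the proof is the following statement, established in Steps 1--3.

\begin{proposition}\label{prop:select}
If $\zeta$ has independent standard Gaussian entries and $\veps\to0$, then
$\sum_k\big|\bP\{\zeta\in\cE_k^\veps\}-\wt\pi_k\big|\to0$.
\end{proposition}

\paragraph{A single component.}
We will compare each $\lambda_k$ with scalar chains of the form
\begin{align}\label{eq:admissible}
V_0=v,\qquad V_{i+1}=V_i+\Delta_i\big(\beta_i(V_i)-\tfrac12\big)+\sqrt{\Delta_i}\,\zeta_i,\qquad0\le i<n.
\end{align}
Such a chain is \emph{$C$-admissible} if the $\Delta_i\in(0,C]$ are deterministic and the $\beta_i$ are deterministic functions with $0\le\beta_i(y)\le\min\{1,Ce^y\}$. Then $e^{V_i}$ is a submartingale. Write $A_i=\sum_{l<i}\Delta_l$. Let $\tau$ be the first $i\le n$ with $V_i\ge-M$, and put $\tau=\infty$ if there is none.

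\begin{lemma}\label{lem:one}
The function $\nu$ is continuous. For each $C$ there is $M_0$ such that the following hold for $C$-admissible chains and each fixed $M\ge M_0$.

\emph{(a)} If $v<-M$, then $\bE e^{V_{\tau\wedge n}}\le2e^v$. In particular, $\bP\{\tau\le n\}\le2e^{v+M}$.

Consider now a sequence of such chains with $-v\asymp N\to\infty$. Suppose that $n^-<n^+\le n$ satisfy $A_{n^-}\le2|v|-N^{2/3}$ and $A_{n^+}\ge2|v|+N^{2/3}$. Suppose also that $\Delta_i\to\Delta>0$ and $\|\beta_i-\sigma\|_\infty\to0$, uniformly over $n^-\le i<n^+$. Then:

\emph{(b)} $\bE\big[e^{V_{\tau\wedge n}};\,\tau>n^+\big]=o(e^v)$.

\emph{(c)} For each fixed $M'\ge2$,
\[
\bP\{V_{n^+}\ge M'\}\sim\nu(\Delta)e^v
\qquad\text{and}\qquad
\bP\Big\{\max_{n^+\le i\le n}V_i\ge-M'\Big\}\sim\nu(\Delta)e^v.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:one}.\end{proof}

The numbers $2\kappa\log(1/\pi_j)$ stay in a compact subset of $(0,\infty)$. By passing to subsequences and using the continuity of $\nu$, the lemma applies uniformly over components.

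\subsection{Step 1: Constructing auxiliary processes}

Fix $\delta>0$ and a sequence $k=k(K)$ with $S_k\ge\delta$. Constants in Steps 1--3 may depend on $\delta$. Write $i^\pm=i_k^\pm$ and $S(r)=\sum_{j:\gamma_j\ge r}\pi_j$. The components whose selection times lie safely after step $i$ are
\[
\cJ_i\defn\{j\ne k:\gamma_j\ge(1+\eta)r_i\}.
\]
They obey a law of large numbers.

\begin{lemma}\label{lem:lln}
Let $\cL$ be the event that, for all $l\le i\le i_*$,
\[
\Big|\sum_{j\in\cJ_i}\big(e^{\lambda_j^0(l)}-\pi_j\big)\Big|\le N^{-2}
\qquad\text{and}\qquad
\max_{j\in\cJ_i}e^{\lambda_j^0(l)}\le N^{-2}.
\]
Then $\bP(\cL)\to1$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lln}.\end{proof}

For $i\le i^+$, Assumption~\ref{as:ties} gives $S(r_i)\ge\delta/2$ and $\sum_{j\in\cJ_i}\pi_j=S(r_i)-o(1)$. Every run has $\lambda_j\ge\lambda_j^0$. On $\cL$, it follows that $\sum_{l\ne j}e^{\lambda_l(i)}\ge(1-o(1))S(r_i)$ for every $j$. By \eqref{eq:run}, there is a deterministic $\veps_1\to0$ such that every $\veps$-run satisfies
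\[
w_j(i)\le\sigma\big(\lambda_j(i)-\log S(r_i)+\veps_1\big),\qquad i\le i^+.
\]
For $j\ne k$, define $\ol\lambda_j(0)=\log\pi_j$ and
\[
\ol\lambda_j(i+1)=\ol\lambda_j(i)+\Delta_j(i)\Big[\sigma\big(\ol\lambda_j(i)-\log S(r_i)+\veps_1\big)-\tfrac12\Big]+\sqrt{\Delta_j(i)}\,\zeta_j(i),\qquad i<i^+.
\]
These processes are mutually independent. The update is increasing in $\ol\lambda_j(i)$, so induction shows that on $\cL$ every $\veps$-run satisfies
\begin{align}\label{eq:upper}
\lambda_j(i)\le\ol\lambda_j(i),\qquad j\ne k,\ i\le i^+.
\end{align}

\subsection{Step 2: Controlling the competing components}

We show that, for each fixed $\epsilon>0$,
\begin{align}\label{eq:compete}
\bP\Big(\cL\cap\Big\{\max_{i^-\le i\le i^+}\sum_{j\ne k}e^{\ol\lambda_j(i)}\le S_k+\epsilon\Big\}\Big)\ge\wt S_k-o(1).
\end{align}
Call $j\ne k$ \emph{late} if $j\in\cJ_{i^+}$, \emph{early} if $\gamma_j\le(1-3\eta)\gamma_k$, and \emph{intermediate} otherwise. By Assumption~\ref{as:ties}, the intermediate components have total weight $o(1)$.

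\paragraph{Late components.} Work on $\cL$. As long as $\ol\lambda_j-\lambda_j^0\le1$, this difference grows by $O(\Delta_j(i)N^{-2})$ in step $i$. Since $\sum_{i<i^+}\Delta_j(i)=O(N)$, it remains $O(1/N)$ until $i^+$. Hence the late components contribute at most $S_k+o(1)$ to the sum in \eqref{eq:compete}.

\paragraph{Early and intermediate components.} For these components $S_j\ge\delta/2$. The process $V^j\defn\ol\lambda_j-\log S_j$ is an admissible chain with $n=i^+$, started at $v_j=\log(\pi_j/S_j)$, and $e^{\ol\lambda_j}\le e^{V^j}$. Let $\tau_j$ be its hitting time for $M=M_0$.

If $j$ is early, then $i_j^+\le i^-$, and parts (b) and (c) of Lemma~\ref{lem:one} apply with $n^\pm=i_j^\pm$. Indeed, $A_i=r_i\rho_j^2$ and $2|v_j|=\gamma_j\rho_j^2+O(1)$, while $\eta N\gg N^{2/3}$. The convergence of $\Delta_i$ follows from \eqref{eq:steps}. The convergence of $\beta_i$ follows because $S(r_i)\sim S_j$ in the window of $j$.

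Consider the submartingale
\[
\Gamma_i\defn\sum_{j\text{ intermediate}}e^{V^j_{i\wedge\tau_j}}+\sum_{j\text{ early}}e^{V^j_{i\wedge\tau_j}}\ind\{\tau_j>i^-\},\qquad i^-\le i\le i^+.
\]
Apply part (a) to the first sum and part (b) to the second. This gives $\bE\Gamma_{i^+}=o(1)$, so $\max_i\Gamma_i\to0$ in probability by Doob's inequality. When $\max_i\Gamma_i<e^{-M_0}$, none of the chains counted in $\Gamma$ has been stopped. Their total contribution to \eqref{eq:compete} therefore tends to zero in probability.

It remains to treat the early components with $\tau_j\le i^-$. By part (a), their expected number is $O(1)$. Fix $M'\ge2$, and for early $j$ let
\[
\mathcal B_j\defn\Big\{\max_{i_j^+\le i\le i^+}V_i^j\ge-M'\Big\}.
\]
These events are independent, and $\bP(\mathcal B_j)\sim\nu_j\pi_j/S_j$ by part (c). Hence
\[
\bP\{\text{no }\mathcal B_j\text{ occurs}\}=\exp\Big(-\sum_{j<k}\nu_j\frac{\pi_j}{S_j}\Big)+o(1)=\wt S_k+o(1).
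\]
On this event, each remaining component contributes at most $e^{-M'}$. By Markov's inequality, the probability that this event holds and their total exceeds $\epsilon/2$ is $O(e^{-M'}/\epsilon)$. Letting $M'\to\infty$ after $K\to\infty$ proves \eqref{eq:compete}.

By a diagonal argument, \eqref{eq:compete} remains true for some sequence $\epsilon\to0$. Write $\ol S=S_k+\epsilon$ for this sequence, and call the resulting event $\cU$. This event does not depend on the row $\zeta_k$.

\subsection{Step 3: Bounding the probability of selection}

\paragraph{Taking the lead.} Let $V$ be the chain \eqref{eq:admissible} driven by $\zeta_k$, with $v=\log(\pi_k/\ol S)$, $\Delta_i=\Delta_k(i)$ and $n=i^+$. Take $\beta_i=0$ for $i<i^-$, and $\beta_i(y)=\sigma(y-\veps)$ afterwards. On $\cU$, relations \eqref{eq:run} and \eqref{eq:upper} and induction give $\lambda_k(i)\ge V_i+\log\ol S$ for every $\veps$-run and all $i\le i^+$. For a large fixed $M$, independence and Lemma~\ref{lem:one}(c) yield
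\begin{align}\label{eq:lead}
\bP\big(\cU\cap\{V_{i^+}\ge M\}\big)\ge(1-o(1))\,\wt S_k\,\nu_k\frac{\pi_k}{S_k}=(1-o(1))\,\wt\pi_k.
\end{align}
Here we used $\wt S_k\ge S_k\ge\delta$.

\paragraph{Keeping the lead.} Condition on the entries of $\zeta$ before time $i^+$, on the event in \eqref{eq:lead}. For $i\ge i^+$, put $a_i=(r_i-r_{i^+})\rho_k^2$. With conditional probability at least $1-e^{-M/4}-e^{-M/16}$, both
\begin{align}\label{eq:keep}
\sum_{j\ne k}e^{\ol\lambda_j(i^+)+\lambda_j^0(i)-\lambda_j^0(i^+)}\le e^{M/4}\,\ol S
\qquad\text{and}\qquad
\sum_{l=i^+}^{i-1}\sqrt{\Delta_k(l)}\,\zeta_k(l)\ge-\frac M4-\frac{a_i}8
\end{align}
hold for all $i\ge i^+$. Both follow from the maximal inequality for nonnegative martingales. The first sum is such a martingale. For the second, use its exponential martingale with parameter $-1/4$.

Given an $\veps$-run, let $\omega_i=\sum_{j\ne k}e^{\lambda_j(i)-\lambda_k(i)}$. By \eqref{eq:run}, both $1-w_k(i)$ and all $w_j(i)$ with $j\ne k$ are at most $2\omega_i$. Put $c=1/(8+8C_0^2)$. If $2\omega_l\le c$ for $i^+\le l<i$, then \eqref{eq:keep} and $\rho_j\le C_0\rho_k$ give
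\[
\omega_i\le\exp\Big(-\frac M2-\Big[\frac12-\frac18-c-cC_0^2\Big]a_i\Big)=e^{-M/2-a_i/4}.
\]
Once $2e^{-M/2}\le c$, this bound holds for all $i\ge i^+$ by induction. For $i\ge i_*$ we have $a_i\ge r_i\rho_k^2/2$, so \eqref{eq:selected} follows.

Letting $M\to\infty$, we obtain $\bP\{\zeta\in\cE_k^\veps\}\ge(1-o(1))\wt\pi_k$. Since the sequence $k(K)$ was arbitrary, this is uniform over $k$ with $S_k\ge\delta$. The other components have total $\wt\pi$-weight at most $\delta^{\min_j\nu_j}$, and $\min_j\nu_j$ is bounded away from zero. The sets $\cE_k^\veps$ are disjoint, so letting $\delta\to0$ proves Proposition~\ref{prop:select}.

\subsection{Step 4: Passing to the actual centers}

Set $\veps=r_1R^2+1/N$, and let $p_k$ be the probability that $\wh\zeta\in\cE_k^{2\veps}$, given the centers. We claim that the sampler's weights form a $2\veps$-run for $\wh\zeta$ (in case (b), with probability tending to one over the centers), and that
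\begin{align}\label{eq:pk}
\sum_k|p_k-\wt\pi_k|\to0.
\end{align}
For orthogonal centers, $\wh\zeta$ has independent standard Gaussian entries. Both claims then follow from \eqref{eq:isrun} and Proposition~\ref{prop:select}.

For random directions, write $\mu_k=\rho_kG_k/\|G_k\|_2$ with independent $G_k\sim\cN(0,I_d)$. Run the sampler twice with independent noise, and collect all noise vectors as the columns of $\Xi\in\bR^{d\times2T}$. Let $\Xi=\Omega(\Xi^\top\Xi)^{1/2}$ be the polar decomposition. The vectors $\Omega^\top G_k$ are independent and standard Gaussian in $\bR^{2T}$. Their two halves form independent standard Gaussian arrays $\zeta$ and $\zeta'$. The actual arrays $\wh\zeta$ and $\wh\zeta'$ of the two runs are the halves of
\[
\Xi^\top G_k/\|G_k\|_2=\big(\Xi^\top\Xi/\|G_k\|_2^2\big)^{1/2}\,\Omega^\top G_k.
\]
By standard Gaussian concentration \citep[Chapters 3 and 4]{vershynin}, with probability at least $1-K^{-4}$ we have, for all $j\ne k$,
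\[
\Big\|\frac{\Xi^\top\Xi}d-I\Big\|\lesssim\sqrt{\frac Td},\qquad
\Big|\frac{\|G_k\|_2^2}d-1\Big|+\frac{|\langle G_j,G_k\rangle|}d\lesssim\sqrt{\frac Nd},\qquad
\|\Omega^\top G_k\|_2\lesssim\sqrt T.
\]
Since $d\ge N^{4c_R+5}$, these bounds give $|\langle\mu_j,\mu_k\rangle|\le1/N$. By \eqref{eq:isrun}, this proves the first claim. They also show that replacing $\wh\zeta$ by $\zeta$ changes each $\lambda_k^0(i)$ by $O(RT^2/\sqrt d)\le\veps/2$. A run for one array is then a run for the other, with the tolerance increased by $\veps$. On the same event, therefore,
\[
\zeta\in\cE_k^{3\veps}\ \Longrightarrow\ \wh\zeta\in\cE_k^{2\veps}\ \Longrightarrow\ \zeta\in\cE_k^{\veps},
\]
and likewise for the primed arrays.

Put $p_k^-=\bP\{\zeta\in\cE_k^{3\veps}\}$ and $p_k^+=\bP\{\zeta\in\cE_k^\veps\}$. Using one run gives $\bE p_k\ge p_k^--K^{-4}$, and using both gives $\bE p_k^2\le(p_k^+)^2+K^{-4}$. Hence
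\[
\bE(p_k-p_k^+)^2\le2p_k^+(p_k^+-p_k^-)+3K^{-4}.
\]
By the Cauchy--Schwarz inequality and Proposition~\ref{prop:select},
\[
\sum_k\bE|p_k-p_k^+|\le\Big(2\sum_k(p_k^+-p_k^-)\Big)^{1/2}+\frac2K\to0.
\]
Since $\sum_k|p_k^+-\wt\pi_k|\to0$, this proves \eqref{eq:pk} in probability.

\subsection{Step 5: From selected components to total variation}

Fix centers for which the claims of Step 4 hold, and let $\wh k=\arg\max_kw_k(i_*)$. By \eqref{eq:pk}, the law of $\wh k$ is within $o(1)$ of $\wt\pi$, and \eqref{eq:selected} holds for $k=\wh k$ with probability $1-o(1)$. On that event,
\[
\sum_{i\ge i_*}h_i\|m_i-\mu_{\wh k}\|_2^2\le4R^2\max_ke^{-r_{i_*}\rho_k^2/4}\le\frac1N.
\]
Let $U^\circ$ follow \eqref{eq:euler} until $i_*$ and use the constant drift $\mu_{\wh k}$ afterwards. Consider also the chain that uses the DDPM drift until the first step at which the sum above would exceed $1/N$, and uses $\mu_{\wh k}$ from that step on. It agrees with $U$ with probability $1-o(1)$. By the chain rule, its KL divergence from $U^\circ$ is at most $1/(2N)$. Thus $\TV(U_T,U_T^\circ)\to0$.

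Now write
\[
U_T^\circ=r_T\mu_{\wh k}+D+W+W',\qquad
W=\sum_{i<i_*}\sqrt{h_i}\,\xi_i,\qquad W'=\sum_{i\ge i_*}\sqrt{h_i}\,\xi_i,
\]
where $\|D\|_2\le2r_{i_*}R=O(N/R)$. The vector $W'$ is independent of $(\wh k,D,W)$.

Talagrand's inequality \citep{talagrand} states that any law $P$ can be coupled to $\cN(0,rI_d)$ with mean squared distance at most $2r\,\KL(P\,\|\,\cN(0,rI_d))$. Apply it to the law of $W$ given $\wh k$. The average of these divergences is the mutual information between $W$ and $\wh k$, which is at most $\log K$. We obtain $W^\circ\sim\cN(0,r_{i_*}I_d)$, independent of $\wh k$, with
\[
\bE\|W-W^\circ\|_2^2\le2r_{i_*}N=O(N^2/R^2).
\]
The coupling can be taken independent of $W'$. Shifting $W'$ by a vector $u$ changes its law by at most $\|u\|_2/\sqrt{r_T-r_{i_*}}$ in TV. Therefore
\[
\TV\big(U_T^\circ,\ r_T\mu_{\wh k}+W^\circ+W'\big)=O(N/R)\to0.
\]
Hence $Y_1=U_T/\sqrt{r_T}$ is within $o(1)$ of $\sum_k\wt\pi_k\cN(\sqrt{r_T}\mu_k,I_d)$. By \eqref{eq:ends}, we may replace $\sqrt{r_T}$ by $1$. This proves Theorem~\ref{thm:limit}.

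\subsection{Proof of Theorem~\ref{thm:collapse}}\label{sec:collapse}

The schedule is now arbitrary. Put
\[
x=\frac1{1+a}\in\big[\tfrac12,1\big),\qquad\Delta_i=h_iR^2,\qquad z_i=e^{-(1-x)r_iR^2/2}.
\]
For $k<K$, the variables $\zeta_k(i)=\langle\mathbf e_k,\xi_i\rangle$ are independent standard Gaussians. Define $\lambda_k^0$ from them as before. The drift has nonnegative coordinates, so $\ell_k\ge\lambda_k^0$. Hence
\[
\sum_{k\le K}e^{\ell_k(i)}\ge Z_i^0\defn\pi_K+\sum_{k<K}e^{\lambda_k^0(i)}.
\]

\begin{lemma}\label{lem:partition}
For every $i$, $\bP\{Z_i^0\le z_i/50\}\le40a$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:partition}.\end{proof}

Let $y_*=-\log800$. For $k<K$, define independent chains by $\ol y_k(0)=\log\pi_k$ and
\begin{align}\label{eq:ybar}
\ol y_k(i+1)=\ol y_k(i)+50\Delta_ie^{\ol y_k(i)}-\tfrac x2\Delta_i+\sqrt{\Delta_i}\,\zeta_k(i)\qquad\text{if }\ol y_k(i)\le y_*.
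\end{align}
If $\ol y_k(i)>y_*$, the chain is sent to $-\infty$ at the next step and stays there.

\begin{lemma}\label{lem:profile}
For all $i$ and all $y\in\bR$,
$\ \sum_{k<K}\bP\{\ol y_k(i)>y\}\le a^x\big(e^{-xy}+3200\,e^{-xy/2}\big)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:profile}.\end{proof}

Note that $a^x\le a\cdot a^{-a}\le2a$. By the two lemmas and a union bound, with probability at least $1-CaT$ we have $Z_i^0>z_i/50$ and $\ol y_k(i)\le y_*$ for all $i<T$ and $k<K$.

On this event, $y_k(i)\defn\ell_k(i)-\log z_i$ satisfies $w_k(i)\le50e^{y_k(i)}$ and
\[
y_k(i+1)\le y_k(i)+\Delta_iw_k(i)-\tfrac x2\Delta_i+\sqrt{\Delta_i}\,\zeta_k(i).
\]
By induction $y_k(i)\le\ol y_k(i)$, so $w_k(i)\le50e^{y_*}=1/16$ for all $i<T$. Then \eqref{eq:euler} gives
\[
\langle Y_1,\mathbf e_k\rangle\le\frac R{16}+g_k,\qquad g_k\defn r_T^{-1/2}\sum_{i<T}\sqrt{h_i}\,\zeta_k(i)\sim\cN(0,1).
\]
The origin is the unique nearest center exactly when these coordinates are all below $R/2$. Since $\bP\{g_k\ge7R/16\}\le e^{-R^2/11}$, the first claim follows. For the second, a sample from component $k<K$ has its $k$th coordinate below $R/2$ with probability at most $e^{-R^2/8}$. This proves Theorem~\ref{thm:collapse}.

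\section{Discussion}

The factor $\log K$ in dimension-free convergence bounds marks a change in what DDPM generates. When $\kappa\log K$ is of order one, the sampler reproduces each Gaussian component of the mixtures studied here, but it shifts weight toward the components that are selected last. With fewer steps, one rare component can take almost all of the mass. Inspecting samples one at a time would not reveal the bias in Theorem~\ref{thm:limit}, since each looks like a draw from a true component.

Several questions remain. Our limit law requires nearly orthogonal directions. Clustered centers are selected in stages, and their limit law should reflect that hierarchy. We also do not know whether $K^{-\wt O(1/T)}$ is the smallest weight that can capture a well-tuned sampler on an arbitrary GMM. Corollary~\ref{cor:equal} gives this order within its own class, but the known KL bounds go in the wrong direction to settle the general case. Finally, it would be useful to compute the retention factor for other stochastic samplers, and to find a simple update for which it equals one.

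\appendix
\section{Proof of technical lemmas}

\subsection{Two auxiliary facts}

\paragraph{A change of measure.}
Consider a $C$-admissible chain with $v<-M$ and natural filtration $(\cF_i)$. Let $\bQ$ have density $\exp\sum_{i<n}(\sqrt{\Delta_i}\zeta_i-\Delta_i/2)$ with respect to $\bP$. Under $\bQ$, the chain obeys \eqref{eq:admissible} with $-\frac12$ replaced by $+\frac12$. Put $b=\sum_{i<\tau\wedge n}\Delta_i\beta_i(V_i)$. On $\cF_{\tau\wedge n}$ the density equals $e^{V_{\tau\wedge n}-v-b}$. Thus, for $\cF_{\tau\wedge n}$-measurable $F$ that is bounded or nonnegative,
\begin{align}\label{eq:tilt}
\bE\big[e^{V_{\tau\wedge n}}F\big]=e^v\,\bE_\bQ\big[e^bF\big].
\end{align}

\begin{lemma}\label{lem:tilt}
There are $C'$ and $M_0$, depending only on $C$, such that for $M\ge M_0$ and $y\ge0$,
\[
\bQ\{\tau\le n,\ V_\tau>-M+y\}\le C'e^{-y^2/C'},
\qquad
\bE_\bQ e^{2b}\le1+C'e^{-M}\le2.
\]
\end{lemma}
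\begin{proof}
Condition on $\cF_i$ and on $\tau=i+1$. Then $V_{i+1}$ is a Gaussian with mean at most $-M+3C/2$ and variance at most $C$, conditioned to exceed $-M$. It is stochastically dominated by $-M+3C/2+\sqrt C|\zeta|$ with $\zeta\sim\cN(0,1)$. This proves the first bound. It also gives $\bE_\bQ[e^{V_{\tau\wedge n}}\mid\cF_j]\lesssim e^{-M}$ on $\{j<\tau\wedge n\}$.

Next, $\bE_\bQ[e^{V_{i+1}}\mid\cF_i]\ge(1+\Delta_i)e^{V_i}$. Summing and using $\beta_i(y)\le Ce^y$, we get
\[
\bE_\bQ\Big[\sum_{j\le i<\tau\wedge n}\Delta_i\beta_i(V_i)\,\Big|\,\cF_j\Big]\le B\quad\text{for all }j,\qquad\text{where }B=O(e^{-M}).
\]
We finish with the argument of \citet{khas}. Nonnegative numbers $u_i$ satisfy $(\sum_iu_i)^p\le p\sum_ju_j(\sum_{i\ge j}u_i)^{p-1}$. By induction on $p$, the $p$th conditional moment of each of the sums above is at most $p!\,B^p$. Hence $\bE_\bQ e^{2b}\le1/(1-2B)$.
\end{proof}

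\paragraph{Escape to infinity.}
Suppose $\beta_i\ge3/4$ on $[2,\infty)$. Then $e^{-V_i/2}$ is a supermartingale while $V_i\ge2$. For $y\ge y'\ge2$, this gives
\begin{align}\label{eq:escape}
\bP\{\text{the chain started at }y\text{ ever falls below }y'\}\le e^{-(y-y')/2}.
\end{align}
This applies to the homogeneous chain \eqref{eq:chain}, which is also symmetric under $V\mapsto-V$. From any state, that chain leaves a given bounded interval in one step with probability bounded below. It follows that $V_i\to+\infty$ or $V_i\to-\infty$ almost surely, and that for every $y'$,
\begin{align}\label{eq:transient}
\sup_v\bP\{|V_m|\le y'\mid V_0=v\}\to0\qquad\text{as }m\to\infty.
\end{align}

\subsection{Proof of Proposition~\ref{prop:nu}}\label{app:nu}

Write $q=q_\Delta$. Let $P$ be the transition operator of \eqref{eq:chain}, and set $\psi=P\sigma-\sigma$. The function $\psi$ is odd. Since $\sigma(V_i)$ converges to the indicator of $\{V_i\to+\infty\}$,
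\begin{align}\label{eq:series}
q-\sigma=\sum_{i\ge0}P^i\psi.
\end{align}

\paragraph{The sign of the bias.} We show that $\psi(v)>0$ for $v>0$. Put $z=v/2$, $t=\tanh z$ and $B\sim\cN(0,\Delta/4)$. Using $2\sigma(v)-1=\tanh(v/2)$ and shifting the Gaussian,
\[
2\psi(v)=e^{-t^2\Delta/8}\,\bE\Big[e^{tB}\frac{\sinh B}{\cosh z\,\cosh(z+B)}\Big].
\]
Pair the values $B=u$ and $B=-u$ for $u>0$. Their combined contribution is positive, because
\[
\log\frac{\cosh(z+u)}{\cosh(z-u)}=\int_0^u\frac{2\sinh2z}{\cosh2z+\cosh2y}\diff y<2ut.
\]
The mean of $V_1$ is an odd function of $v$ with the sign of $v$. Hence $P$ preserves the class of bounded odd functions that are nonnegative on $(0,\infty)$. By \eqref{eq:series},
\begin{align}\label{eq:qsigma}
\sigma(v)-q(v)\ge-\psi(v)>0\qquad\text{for }v<0.
\end{align}
Together with $q(-v)=1-q(v)$, this gives $q(y)\le\min\{e^y,e^{y/2}\}$ and $1-q(y)\le e^{-y}$ for all $y$ and $\Delta$.

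\paragraph{Existence and positivity.} Let $\ol q(y)=\bE q(y-\Delta/2+\sqrt\Delta\zeta)$, so that $q(v)=\ol q(v+\Delta\sigma(v))$. The update \eqref{eq:chain} is increasing in $V_i$, so $q$ is nondecreasing. It is not constant, so $\ol q$ is strictly increasing. The function $f(v)=e^{-v}q(v)$ lies in $[0,1]$ and satisfies
\[
f(v)=\bE f(v+X)+g(v),\qquad X\sim\cN(\Delta/2,\Delta),\qquad g(v)\defn e^{-v}\big[\ol q(v+\Delta\sigma(v))-\ol q(v)\big]>0.
\]
Clearly $g(v)\le e^{-v}$. Gaussian integration by parts and $q(y)\le e^{y/2}$ give
\[
\ol q\,'(y)=\Delta^{-1/2}\,\bE\big[\zeta\,q(y-\Delta/2+\sqrt\Delta\zeta)\big]\le(\Delta^{-1/2}+1)\,e^{y/2-\Delta/8}.
\]
Since $\sigma(v)\le\min\{e^v,1/8\}$ for $v\le-2$, we obtain
\begin{align}\label{eq:gbound}
g(v)\le(\sqrt\Delta+\Delta)\,e^{v/2-\Delta/16},\qquad v\le-2.
\end{align}
Iterating the equation for $f$ and using $f(+\infty)=0$ gives $f(v)=\sum_{i\ge0}\bE g(v+X_1+\dots+X_i)$, where the $X_i$ are independent copies of $X$.

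We apply the key renewal theorem on the line \citep[Chapter XI]{feller}. It states that such a sum tends to $(\bE X)^{-1}\int g$ as $v\to-\infty$, provided that $X$ is non-arithmetic with positive mean and $g$ is directly Riemann integrable. Our $g$ is continuous with exponentially decaying tails. Hence the limit exists and equals
\begin{align}\label{eq:renewal}
\nu(\Delta)=\frac2\Delta\int_\bR g(v)\diff v>0.
\end{align}

\paragraph{Strict inequality.} Expanding $\sigma(y)=e^y-e^{2y}+O(e^{3y})$ shows that $e^{-2y}\psi(y)\to1+\Delta-e^\Delta<0$ as $y\to-\infty$. By \eqref{eq:qsigma}, the function $H=\sigma-q$ therefore satisfies $H(y)\ge ce^{2y}$ for $y\le-1$, with $c=c(\Delta)>0$. On $(-\infty,0]$ we have $H\ge0$ and $PH\le H$, and $H\ge-1$ everywhere. For $v<-M$, optional stopping and \eqref{eq:tilt} give
\[
e^{-v}H(v)\ge\bE_\bQ\big[e^{b-V_\tau}H(V_\tau);\tau\le n\big]
\ge ce^{-M}\,\bQ\{\tau\le n,V_\tau\le-1\}-\bE_\bQ\big[e^b;\tau\le n,V_\tau>0\big].
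\]
As $n\to\infty$, $\bQ\{\tau\le n\}\to1$. For large $M$, Lemma~\ref{lem:tilt} then bounds the right side below by $ce^{-M}/2-\sqrt{2C'}e^{-M^2/(2C')}$. This is positive and does not depend on $v$. Thus $\nu(\Delta)<1$.

\paragraph{Large $\Delta$.} Fix $v\ne0$. Then $\ol q(v)\le e^{v/2-\Delta/8}\to0$. The first step from $v$ tends in probability to $+\infty$ if $v>0$ and to $-\infty$ if $v<0$. The bounds after \eqref{eq:qsigma} thus give $q(v)\to\ind\{v>0\}$. So $g(v)\to e^{-v}\ind\{v>0\}$. By \eqref{eq:gbound} and dominated convergence, $\int g\to1$, and \eqref{eq:renewal} gives $\nu(\Delta)\sim2/\Delta$.

\paragraph{Small $\Delta$.} Let $\Delta\le1$. Put $w=\sigma(v)$, $u=w(1-w)$ and $J=\sigma(V_1)-w$. We use $\sigma'(v)=u$, $\sigma''(v)=u(1-2w)$ and $|\sigma^{(j)}(v+y)|\lesssim ue^{|y|}$ for $1\le j\le4$. By Bayes' rule, for an independent Bernoulli$(w)$ variable $\iota$,
\[
\bE\,\sigma\big(V_1+\Delta(\iota-w)\big)=\bE\,\sigma\big(v+\Delta(\iota-\tfrac12)+\sqrt\Delta\zeta\big)=w.
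\]
Expand the left side in $\Delta(\iota-w)$, which has mean zero, variance $\Delta^2u$ and third absolute moment at most $\Delta^3u$. This gives the first estimate below, and Taylor expansion of $\sigma$ at $v$ gives the other two:
\[
\bE J=-\tfrac12\Delta^2u^2(1-2w)+O(\Delta^3u^2),\qquad
\bE J^2=\Delta u^2+O(\Delta^2u^2),\qquad
\bE J^3=O(\Delta^2u^2).
\]
All three are uniform in $v$. Define the cubic polynomials
\[
\Psi_\pm(w)=w-\frac\Delta6w(1-w)(1-2w)\pm C_*\Delta^2w(1-w).
\]
The middle term has second derivative $\Delta(1-2w)$, so its expected increment cancels the leading term of $\bE J$. The function $w(1-w)$ has expected increment $-\Delta u^2(1+O(\Delta))$. For a large absolute constant $C_*$ and small $\Delta$, it follows that $\Psi_+(\sigma(V_i))$ is a supermartingale and $\Psi_-(\sigma(V_i))$ is a submartingale. Both converge boundedly to the indicator of $\{V_i\to+\infty\}$. Hence $\Psi_-(w)\le q(v)\le\Psi_+(w)$. Dividing by $w$ and letting $v\to-\infty$ gives $|\nu(\Delta)-1+\Delta/6|\le C_*\Delta^2$.

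\subsection{Proof of Lemma~\ref{lem:one}}\label{app:one}

Part (a) follows from \eqref{eq:tilt} with $F=1$ and Lemma~\ref{lem:tilt}.

\paragraph{Part (b).} Under $\bQ$ and for $i\le\tau\wedge n$, the difference $V_i-v-A_i/2$ is the sum of a term in $[0,b]$ and a Gaussian martingale of variance $A_i$. Over the indices with $A_i\le3|v|$, the maximum modulus of this martingale is $O(\sqrt N)$ in probability. Also $b$ is bounded in probability. Hence the event
\[
\mathcal G=\big\{\tau\le n,\ \big|A_\tau-2|v|\big|\le\tfrac12N^{2/3}\big\}
\]
has $\bQ$-probability tending to one. By \eqref{eq:tilt} and the Cauchy--Schwarz inequality,
\begin{align}\label{eq:Gc}
\bE\big[e^{V_{\tau\wedge n}};\mathcal G^{\mathrm c}\big]\le e^v\sqrt{2\,\bQ(\mathcal G^{\mathrm c})}=o(e^v).
\end{align}
On $\mathcal G$ we have $n^-\le\tau\le n^+-N^{2/3}/(2C)$. This proves (b).

\paragraph{Part (c).} Let $\mathcal C$ be either of the two events. Neither depends on $M$, so we may take any $M\ge\max\{M_0,M'\}$. Then $\mathcal C$ implies $\tau\le n$, and \eqref{eq:Gc} gives $\bP(\mathcal C\cap\mathcal G^{\mathrm c})=o(e^v)$. We claim that, uniformly on $\mathcal G$,
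\begin{align}\label{eq:cond}
\bP(\mathcal C\mid\cF_\tau)=q_\Delta(V_\tau)+o(1).
\end{align}

Fix $\epsilon>0$. By \eqref{eq:escape} and part (a), there is $y'$ with the following properties. From a state above $y'$ at a time in $[n^-,n^+]$, the chain stays at or above $M'$ until $n^+$ with probability at least $1-\epsilon$. From a state below $-y'$, it stays below $-M$ until $n$ with probability at least $1-\epsilon$. Enlarge $y'$ so that $q_\Delta(y')\ge1-\epsilon$, and choose $m$ so that the supremum in \eqref{eq:transient} is at most $\epsilon$.

On $\mathcal G$, the $m$ steps after $\tau$ lie in $[n^-,n^+)$ for large $N$. Their Gaussian kernels converge in TV to that of \eqref{eq:chain}, uniformly in the state. So the conditional law of $V_{\tau+m}$ is within $o(1)$ of its law under the homogeneous chain. Both $\bP(\mathcal C\mid\cF_\tau)$ and $q_\Delta(V_\tau)$ are then within $2\epsilon+o(1)$ of the conditional probability that $V_{\tau+m}>y'$. This proves \eqref{eq:cond}.

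Recall $f(y)=e^{-y}q_\Delta(y)\in[0,1]$. Since $e^{-V_\tau}\le e^M$, relations \eqref{eq:tilt} and \eqref{eq:cond} give
\[
e^{-v}\,\bP(\mathcal C)=\bE_\bQ\big[e^bf(V_\tau);\mathcal G\big]+o(1).
\]
By Lemma~\ref{lem:tilt}, the expectation differs from $\nu(\Delta)$ by at most
\[
\sup_{y\le-M/2}|f(y)-\nu(\Delta)|+C'e^{-M}+C'e^{-M^2/(4C')}+o(1).
\]
Letting $M\to\infty$ after $N\to\infty$ proves (c).

\paragraph{Continuity of $\nu$.} Let $\Delta^{(l)}\to\Delta>0$. Choose $v_l\to-\infty$ with $e^{-v_l}q_{\Delta^{(l)}}(v_l)-\nu(\Delta^{(l)})\to0$. Then choose $n_l\ge3|v_l|/\Delta^{(l)}$ so large that the homogeneous chain with step $\Delta^{(l)}$, started at $v_l$, has $\bP\{V_{n_l}\ge2\}\sim q_{\Delta^{(l)}}(v_l)$. Part (c), with $N=|v_l|$, $n^-=0$ and $n^+=n=n_l$, gives $\nu(\Delta^{(l)})\to\nu(\Delta)$.

\subsection{Proof of Lemma~\ref{lem:lln}}\label{app:lln}

Fix $i$, and put $p=1+\eta/4$ and $L_j=\log(1/\pi_j)$. For $j\in\cJ_i$ we have $r_i\rho_j^2\le2L_j/(1+\eta)$. Therefore
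\[
\bE e^{p\lambda_j^0(i)}=\pi_j^p\,e^{p(p-1)r_i\rho_j^2/2}
\le\pi_j\exp\Big(-(p-1)\Big(1-\frac p{1+\eta}\Big)L_j\Big)\le\pi_je^{-c\sqrt N}
\]
for a constant $c>0$. The inequality of \citet{vbe} states that $\bE|\sum_jX_j|^p\le2\sum_j\bE|X_j|^p$ for independent centered variables and $1\le p\le2$. It gives
\[
\bE\Big|\sum_{j\in\cJ_i}\big(e^{\lambda_j^0(i)}-\pi_j\big)\Big|^p\le8e^{-c\sqrt N}.
\]
Each $e^{\lambda_j^0(l)}$ is a martingale in $l$. Apply Doob's inequality to the sum and to each term. The two bounds defining $\cL$ then fail for some $l\le i$ with probability $O(N^4e^{-c\sqrt N})$. A union bound over $i\le T=O(N\log N)$ finishes the proof.

\subsection{Proof of Lemma~\ref{lem:partition}}\label{app:partition}

Let $\varpi_k=k^{-a}-(k+1)^{-a}$ for all $k\ge1$. Then $\varpi_k\le ak^{-1/x}$ and $\sum_{k\ge K}\varpi_k=\pi_K$. For $u\ge1$, every $k\ge\lceil u^x\rceil$ has $u\varpi_k\le1$. Using $1-ax=x$, we get
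\begin{align}\label{eq:Phi}
\Phi(u)\defn\sum_{k\ge1}\big(1-e^{-u\varpi_k}\big)\ge\frac u2\,\lceil u^x\rceil^{-a}\ge\frac{u^x}4.
\end{align}
Put $A=r_iR^2$ and $L=e^{\sqrt A\zeta-A/2}$ with $\zeta\sim\cN(0,1)$. For $s>0$, Jensen's inequality gives $e^{-s\varpi_k}\le\bE e^{-s\varpi_kL}$. Apply this for $k\ge K$, and use independence for $k<K$. This yields
\[
\bE e^{-sZ_i^0}\le\prod_{k\ge1}\bE e^{-s\varpi_kL}\le\exp\big(-\bE\Phi(sL)\big).
\]
Take $s=s_0/z_i$ with $s_0=e^{1/a}$. We have $\bE L^x=z_i^x$. Under the measure with density $(L/z_i)^x$, the variable $\log(L/z_i)$ is $\cN(xA/2,A)$. So $sL\ge1$ with probability at least $1/2$ under that measure. By \eqref{eq:Phi},
\[
\bE\Phi(sL)\ge\frac{s_0^x}8=\frac{s_0e^{-x}}8\ge\frac{s_0}{8e}.
\]
Markov's inequality now gives
\[
\bP\{Z_i^0\le z_i/50\}\le\exp\Big(\frac{s_0}{50}-\frac{s_0}{8e}\Big)\le e^{-s_0/40}\le40a.
\]

\subsection{Proof of Lemma~\ref{lem:profile}}\label{app:profile}

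Let $F_i(y)$ denote the sum in the lemma. We use induction on $i$. Since $\pi_k\le ak^{-1/x}$ for $k<K$, we have $F_0(y)\le a^xe^{-xy}$.

Assume the bound at step $i$, and write $\Delta=\Delta_i$. Split the update \eqref{eq:ybar} into two stages. In the first, chains above $y_*$ are removed, and the others move from $u$ to $u+50\Delta e^u$. Let $F(y)$ be the expected number of chains above $y$ after this stage. Let $y'$ solve $y'+50\Delta e^{y'}=y$. If $y'\ge y_*$, then $F(y)=0$. Otherwise $F(y)\le F_i(y')$, $y-y'\le\Delta/16$, and
\[
e^{-xy'}-e^{-xy}\le(y-y')e^{-xy'}=50\Delta e^{(1-x)y'}\le50\Delta e^{-xy'/2},
\]
where the last step uses $y'<0$. In both cases,
\[
F(y)\le a^x\Big(e^{-xy}+(3200+50\Delta)\,e^{x\Delta/32}e^{-xy/2}\Big).
\]

The second stage adds an independent increment $X\sim\cN(-x\Delta/2,\Delta)$, so $F_{i+1}(y)=\bE F(y-X)$. Here $\bE e^{xX}=1$ and $\bE e^{xX/2}=e^{-x^2\Delta/8}$. The coefficient of $e^{-xy}$ is therefore unchanged. Since $x\ge1/2$, the coefficient of $e^{-xy/2}$ becomes
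\[
3200\Big(1+\frac\Delta{64}\Big)e^{-x(4x-1)\Delta/32}\le3200\Big(1+\frac\Delta{64}\Big)e^{-\Delta/64}\le3200.
\]
This closes the induction, whatever the value of $\Delta$.

\end{document}
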